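# Summaries of Itemsets for Real-valued Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tatti defined the support of an itemset in real-valued data by averaging the ordinary support over random thresholds. Each evaluation scans the whole dataset, and he asked whether mining can be made substantially faster. We study how far the data can be shrunk if the supports of all itemsets over $K$ items must be kept within an additive error. For thresholds with a common distribution $F$ on the rank scale, we define an explicit quantity $W$ and construct a weighted binary table with $O((W+\log K)/\varepsilon^2)$ rows and error $3\varepsilon$. Conversely, any summary with error $c\varepsilon$ needs $\Omega(KW/\varepsilon^2)$ bits. This lower bound assumes that $F$ is not constant on $(0,1)$, that $\varepsilon$ is small but $1/\varepsilon$ is polynomial in $K$, and that there are enough items and transactions. In this range copula support needs $\Theta(\log K/\varepsilon^2)$ rows, while the trimmed version used in Tatti's experiments needs $\Theta(K/\varepsilon^2)$. Uniform sampling is optimal for these two supports, but for other $F$ it can lose a power of $K$.

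## I. Introduction

Much of the work in itemset mining goes into computing supports. Binary data is usually sparse, and miners exploit this. Real-valued data offers no such shortcut.

Tatti [1] proposed a support for real-valued data in which every item receives a random threshold and the binary support is averaged over the thresholds. Thresholds that are uniform on the ranks give *copula support*. His experiments use a *trimmed* variant, whose thresholds avoid the top and bottom $\alpha$ fraction of each column, with $\alpha=1/4$. The paper closes by asking, among other things, about other threshold distributions and about faster mining.

We show that these questions are linked. Suppose that we replace the dataset with a summary that gives every support within error $\varepsilon$. The necessary size of the summary is governed by a quantity $W$, computed from the moments of the threshold distribution $F$. About $W/\varepsilon^2$ weighted binary rows suffice, and no data structure can use fewer bits than such a table. A second quantity $V\ge W$ governs the size of a uniform sample. These statements hold up to constant factors in size and error. They assume a non-degenerate $F$, a small $\varepsilon$ with $1/\varepsilon$ polynomial in the number of items $K$, and enough items and transactions. Some values are given below.

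| Support | Order of $W$ | Order of $V$ | Range |
|---|---|---|---|
| copula | $\log K$ | $\log K$ | $\varepsilon\le 1/2$ |
| trimmed by $\alpha<1/2$ | $\log K+\alpha^2K$ | $\log K+\alpha K$ | $\varepsilon\le\alpha$ |
| lower of two copula thresholds | $K^{1/3}$ | $K^{1/2}$ | $\varepsilon\le cK^{-1/2}$ |

Existing bounds for binary data give $O(K/\varepsilon^2)$ rows in all three cases. For copula support we improve the dependence on $K$ exponentially, and trimming with $\alpha=1/4$ removes the whole gain. The last line contrasts with unrestricted binary data, where uniform sampling is essentially the best possible summary [2].

Section II fixes the notation. Section III constructs the summary and Section IV treats uniform samples. We prove the lower bounds in Section V and evaluate them in Section VI. Related work is in Section VII and closing remarks are in Section VIII.

## II. Preliminaries and Notation

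A *dataset* $D$ has $N\ge2$ real-valued transactions over the items $1,\dots,K$, with no ties within a column. If transaction $i$ has the $c$th smallest value in column $j$, we write $r_{ij}=(c-1)/(N-1)$.

A *threshold distribution* is a non-decreasing function $F:[0,1]\to[0,1]$. The entry $(i,j)$ passes its threshold with probability $f_{ij}=F(r_{ij})$. Write $\langle\cdot\rangle$ for the average over transactions. The *support* of an itemset $X$ is [1]
$$\mathit{fr}(X)=\langle T_X\rangle,\qquad T_X(i)=\prod_{j\in X}f_{ij}.$$
Copula support $\mathit{cp}(X;D)$ is the case $F(u)=u$.

A *table* consists of rows $g_i\in[0,1]^K$ with weights $\omega_i\ge0$. It gives $X$ the support $\sum_i\omega_i\prod_{j\in X}g_{ij}$. It is *binary* if all entries are 0 or 1. To *binarise* a row is to replace its entries by independent bits with the same means.

The *error* of a summary is its largest absolute error over all itemsets, including the empty one. A *sketch* with error $\varepsilon$ is a randomised encoding of datasets into bit strings, together with a deterministic decoder, such that for every dataset the error is at most $\varepsilon$ with probability at least $2/3$.

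For real $m>0$ define
$$a(m)=\int_0^1F(u)^m\,du,\qquad \varphi(x,m)=m\ln(1+x/m).$$
The function $a$ is continuous and non-increasing. The function $\varphi$ increases in both arguments, and it satisfies $\varphi(x,m)\le x$ and $\varphi(tx,tm)=t\varphi(x,m)$.

We always assume $0<\varepsilon\le a(1)$. Let $m^*\ge1$ be the largest $m\le K$ with $a(m)\ge\varepsilon$. Our two quantities are
$$W=\max_{0<m\le m^*}a(m)\,\varphi\big(a(m)K,\,m\big),\qquad V=\max_{0<m\le m^*}a(m)\,\varphi(K,m).$$
We write $W(\varepsilon)$ and $V(\varepsilon)$ when $\varepsilon$ varies. An itemset is *short* if $1\le|X|\le2m^*$.

**Lemma 1.** (i) For non-empty $X$ and $t>0$ we have $\langle T_X^t\rangle\le a(t|X|)+1/N$.

(ii) Let $s$ and $\hat s$ be the supports of two tables, with $s(X)\le a(|X|)+\varepsilon$ for non-empty $X$. If they differ by at most $\delta$ on short itemsets, then they differ by at most $\delta+2\varepsilon$ on all non-empty itemsets.

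*Proof.* Since $F$ is monotone, comparing the sum with the integral gives $\langle f_{ij}^\lambda\rangle\le a(\lambda)+1/N$ for each column $j$. Hölder's inequality gives (i).

If $|X|>2m^*$, take $Y\subset X$ of size $\lfloor2m^*\rfloor>m^*$. Then $s(Y)\le2\varepsilon$. Supports decrease as items are added, so both $s(X)$ and $\hat s(X)$ lie in $[0,2\varepsilon+\delta]$. ∎

## III. Summaries by Weighted Sampling

In this section $N\ge1/\varepsilon$. We will show that $O(Z/\varepsilon^2)$ binary rows are enough, where
$$Z=\max(W,\ln 8K).$$
A transaction with many entries close to 1 contributes to many itemsets, so we sample it more often. Since every column contains the same values, such transactions cannot be too common.

Let $\Lambda=\sqrt{ZK}$. Let $\Gamma$ consist of those numbers $2^{-s}\min(\Lambda,m^*)$, $s=0,1,\dots$, that are at least $1/4$.

> **Algorithm 1.** *Input:* dataset $D$, number of rows $n$.
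>
> 1. Set $w_i=1+\big\lfloor\Lambda^{-3}\sum_{\lambda\in\Gamma}\lambda^2\sum_jf_{ij}^\lambda\big\rfloor$ and $\bar w=\langle w\rangle$.
> 2. Repeat $n$ times independently: pick $i$ with probability $w_i/(N\bar w)$, binarise $(f_{ij})_j$, and output this row with weight $\bar w/(nw_i)$.

Given the ranks, step 1 takes $O(NK\log K)$ operations. We first bound $\bar w$.

**Lemma 2.** For $0<m\le m^*$ we have
$$(\ln2)\min(m,\Lambda)\le\varphi(\Lambda,m)\le Z/a(m).$$
Moreover, $\bar w\le7$.

*Proof.* The first inequality follows from the monotonicity of $\varphi$. For the second, put $t=a(m)m/Z$ and $x=\Lambda/m$. Then $tx^2=a(m)K/m$, so the definition of $W$ gives $t\ln(1+tx^2)\le1$. Also $t\ln(1+1/t)\le1$. By Cauchy–Schwarz, $(1+x)^2\le(1+tx^2)(1+1/t)$. Hence $t\ln(1+x)\le1$, as required.

For $\lambda\in\Gamma$ we now have $\langle\sum_jf_{ij}^\lambda\rangle\le2Ka(\lambda)\le3\Lambda^2/\lambda$. Thus $\bar w\le1+3\sum_{\lambda\in\Gamma}\lambda/\Lambda\le7$. ∎

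Next we show that $w_i$ controls how many itemsets transaction $i$ can support. For a short itemset put $H_X=15Z/a(|X|/2)$.

**Lemma 3.** For every transaction $i$,
$$\sum_{X\text{ short}}\big(T_X(i)e^{-w_i}\big)^{H_X}\le\frac18.$$

*Proof.* Fix a size $M\le 2m^*$, and put $m=M/2$ and $A=Z/a(m)$. Let $\lambda$ be the largest element of $\Gamma$ not exceeding $m$. If $m\ge\Lambda$, then $\lambda=\Lambda$. Otherwise $m/2<\lambda\le m$. In both cases $\Lambda/\lambda\le(1+\Lambda/m)^2$.

Put $\theta=(\lambda/\Lambda)^3$. Lemma 2 gives $\lambda\le2A$ and $M\ln(1/\theta)\le12\varphi(\Lambda,m)\le12A$. By the definition of $w_i$,
$$\theta^M\sum_{|X|=M}T_X(i)^\lambda\le\prod_j(1+\theta f_{ij}^\lambda)\le e^{\lambda w_i}.$$
Since $T_X\le1$ and $w_i\ge1$, it follows that $\sum_{|X|=M}T_X(i)^{15A}\le e^{14Aw_i}$. Itemsets of size $M$ therefore contribute at most $e^{-Aw_i}\le e^{-Z}\le1/(8K)$. There are at most $K$ sizes. ∎

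The lemma tells us how to divide the failure probability among the itemsets. If $T_X$ is identically zero, the algorithm gives the exact support. For every other short itemset define $\ell_X>0$ by
$$e^{-\ell_X}=\big\langle(T_Xe^{-w})^{H_X}\big\rangle.$$
Averaging Lemma 3 gives
$$\sum_Xe^{-\ell_X}\le1/8.\tag{1}$$
An itemset with large $\ell_X$ is allowed only a small failure probability. The next lemma shows that its support comes mostly from transactions with large $w_i$, which are the ones we oversample.

**Lemma 4.** Put $x_i=\ell_X/(H_Xw_i)$. Then $\langle T_Xe^{x/2}\rangle\le6\,a(|X|/2)$.

*Proof.* Drop the subscript $X$ and write $a=a(|X|/2)$. Let $g=Te^{w(x-1)}$, so that $\langle g^H\rangle=1$. Considering $x\le1$ and $x>1$ separately, we get $Te^x\le e\max(1,g)$.

Now write $Te^{x/2}=\sqrt T\sqrt{Te^x}$. If $g\le e$, this is at most $e\sqrt T$. If $g>e$, it is at most $\sqrt{eg}\le g\le e^{1-H}g^H$. By Lemma 1, $\langle\sqrt T\rangle\le2a$. Also $e^{1-H}\le1/H\le a/15$. The average is thus at most $(2e+1/15)a\le6a$. ∎

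We can now prove the upper bound.

**Proposition 5.** Let $F$ be any threshold distribution, $\varepsilon\le a(1)$ and $N\ge1/\varepsilon$. If $n\ge1890Z/\varepsilon^2$, then Algorithm 1 has error at most $3\varepsilon$ with probability at least $2/3$. Consequently, there is a sketch of $O(KZ/\varepsilon^2)$ bits with error $4\varepsilon$.

*Proof.* Fix a short itemset and keep the notation of Lemma 4. For one draw, let $\zeta=1/w_i$ if the binarised row covers $X$, and $\zeta=0$ otherwise. Then $\mathrm E\zeta=\mathit{fr}(X)/\bar w$. The output support is $\bar w$ times the mean of $n$ copies of $\zeta$. For real $t$,
$$\ln\mathrm Ee^{t(\zeta-\mathrm E\zeta)}\le\frac1{\bar w}\big\langle wT(e^{t/w}-1-t/w)\big\rangle\le\frac{t^2}{2\bar w}\Big\langle\frac Twe^{|t|/w}\Big\rangle.$$
Take $|t|=\eta\ell/H$ with $\eta=\varepsilon/(9a)\le1/9$, so that $|t|/w=\eta x$. Using $xe^{\eta x}\le(4/e)e^{x/2}$ and Lemma 4, the right-hand side is
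$$\frac{|t|\eta}{2\bar w}\langle Txe^{\eta x}\rangle\le\frac{9|t|\eta a}{2\bar w}=\frac{|t|\varepsilon}{2\bar w}.$$
By the exponential Markov inequality, the error on $X$ exceeds $\varepsilon$ with probability at most
$$2\exp\Big(-\frac{n|t|\varepsilon}{2\bar w}\Big)\le2\exp\Big(-\frac{n\varepsilon^2\ell}{1890Z}\Big)\le2e^{-\ell}.$$
By (1), these probabilities sum to at most $1/4$. For the empty itemset, Hoeffding's inequality gives a failure probability of at most $2e^{-2n\varepsilon^2/49}<1/12$. Lemma 1 handles the remaining itemsets.

For the sketch, store each row with its integer $w_i\le2K+1$. Store also $\bar w$, rounded to a multiple of $\varepsilon$. The rounding changes each answer by at most $\varepsilon$. ∎

## IV. Uniform Sampling and Copula Support

If we do not reweight the transactions, $V$ takes the place of $W$. We state this for general tables, as we will need that form in the lower bounds. By Lemma 1 it applies to the table $(f_{ij})$ with weights $1/N$ whenever $N\ge1/\varepsilon$.

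**Proposition 6.** Consider a table of total weight 1 in which each non-empty $X$ has support at most $a(|X|)+\varepsilon$. Draw $n\ge25\max(V,\ln8K)/\varepsilon^2$ rows independently according to the weights, binarise them, and give each the weight $1/n$. With probability at least $3/4$, the error is at most $\varepsilon$ on short itemsets and at most $3\varepsilon$ on all itemsets.

The same holds for the *merged* table, in which the $t_i$ binarised copies of row $i$ are replaced by their coordinatewise mean, with weight $t_i/n$.

*Proof.* Put $Z'=\max(V,\ln8K)$. Fix a short size $M$, and let $m=M/2$ and $a=a(m)$. An itemset of this size has support $s\le2a$. By Bernstein's inequality, its error exceeds $\varepsilon$ with probability at most
$$2\exp\Big(-\frac{n\varepsilon^2}{2s+2\varepsilon/3}\Big)\le2e^{-5Z'/a}.$$
There are at most $(eK/M)^M\le(1+K/m)^{4m}\le e^{4V/a}$ such itemsets. Summing over $M$ gives a failure probability of at most $2Ke^{-Z'}\le1/4$. Now apply Lemma 1.

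The merged support is the conditional expectation of the binary support, given the numbers $t_i$ and the column sums of the copies of each row. By Jensen's inequality, its moment generating function is no larger. Bernstein's bound uses only that function, so the same proof applies. ∎

For copula support, $a(m)=1/(m+1)$. Since $\varphi(K,m)\le\max(1,m)\ln(1+K)$, we obtain
$$V\le\ln(1+K).\tag{2}$$
In this case we do not even need the ranks in $D$. The method of [1] can be run unchanged on a sample.

**Proposition 7.** Let $\varepsilon\le1/2$ and $N\ge n\ge25\ln(8K/\varepsilon)/\varepsilon^2$. Let $S$ consist of $n$ transactions drawn uniformly with replacement and ranked within $S$, with ties broken at random. With probability at least $2/3$, we have $|\mathit{cp}(X;S)-\mathit{cp}(X;D)|\le C\varepsilon$ for all $X$, where $C$ is an absolute constant.

The proof is given in the Appendix.

## V. Lower Bounds

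Fix $\gamma\in(0,1/2)$ and an integer $d\ge1$. Throughout this section we assume that
$$F(1-\gamma)-F(\gamma)\ge\gamma,\qquad K^{-d/2}\le\varepsilon\le\gamma^2,\qquad K\ge C,\qquad N\ge CK^3/\varepsilon^2.\tag{3}$$
Here $C$ is sufficiently large, and $c>0$ below is sufficiently small. These and all implied constants depend only on $\gamma$ and $d$.

Every $F$ that is not constant on $(0,1)$ meets the first condition for some $\gamma$. The condition gives $a(1)\ge\gamma^2$. Hence $W=\Omega(\log K)$, and the upper bounds above become $O(W/\varepsilon^2)$ and $O(V/\varepsilon^2)$ rows.

We will construct $2^{\Omega(KW/\varepsilon^2)}$ datasets, any two of which differ by $\Omega(\varepsilon)$ on some itemset.

### A. Two lemmas

The first lemma finds a top interval of ranks on which many entries can be multiplied at little cost.

**Lemma 8.** Let $0<m_0\le m^*$. There are $p\in[a(m_0)/2,1]$ and an integer $m\ge1$ such that $F(u)^{m-1}\ge1/e$ for $u>1-p$, and
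$$p\,\varphi(x,m)\ge\tfrac12a(m_0)\,\varphi(x,m_0)\qquad\text{for all }x>0.$$

*Proof.* Let $p(t)$ be the length of the interval $\{u:F(u)^{m_0}\ge e^{-t}\}$. We have $\int_0^\infty e^{-t}p(t)\,dt=a(m_0)$ and $\int_0^\infty e^{-t}(1+t)\,dt=2$. So some $t\ge0$ satisfies $p(t)\ge a(m_0)(1+t)/2$.

Take $p=p(t)$ and $m=\lceil m_0/(1+t)\rceil$. The first claim holds because $(m-1)t/m_0\le1$. The second holds because $\varphi(x,m)\ge\varphi(x,m_0)/(1+t)$. ∎

The second lemma is a routine packing argument.

**Lemma 9.** For every orthogonal $\nu\times\nu$ matrix $U$ there is a set $\mathcal C\subseteq\{\pm1\}^\nu$ of size at least $2^{\nu/2}$ such that $\|U(y-y')\|_1>\nu/50$ for distinct $y,y'\in\mathcal C$.

*Proof.* Let $\delta=1/50$, and let $Q$ be the number of integer vectors of $\ell_1$-norm at most $\delta\nu$. Then
$$Q\le\delta^{-\delta\nu}\sum_{v\in\mathbb Z^\nu}\delta^{\|v\|_1}=\Big(\delta^{-\delta}\,\frac{1+\delta}{1-\delta}\Big)^\nu\le2^{\nu/4}.$$
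Fix $y'$. If $\|U(y-y')\|_1\le\delta\nu$, round $U(y-y')$ towards zero to an integer vector $v$. Then $\|v\|_1\le\delta\nu$, and the squared Euclidean rounding error is at most $\delta\nu$.

Two sign vectors with the same $v$ are within distance $2\sqrt{\delta\nu}$, so they differ in at most $\delta\nu$ coordinates. Hence at most $Q^2\le2^{\nu/2}$ vectors $y$ are this close to $y'$. Choose $\mathcal C$ greedily. ∎

### B. Constructing the datasets

An itemset of size about $m$ can single out a block containing about a fraction $p$ of the transactions. We divide the transactions into about $1/p$ blocks and give each block about $pK$ items of its own. This is why $a(m)K$ appears in $W$.

Apply Lemma 8 to an $m_0$ attaining $W$. Then $p\ge\varepsilon/2$ and
$$p\,\varphi(pK,m)\ge W/4.\tag{4}$$
In particular $p^2K\ge W/4$, so $pK=\Omega(\sqrt K)$. Put
$$B=\Big\lceil\frac1{\gamma p}\Big\rceil,\quad J=\Big\lfloor\frac K{4B}\Big\rfloor,\quad G=\min\Big(m,\Big\lfloor\frac J{64}\Big\rfloor\Big),\quad L=\Big\lfloor\log_2\frac JG\Big\rfloor.$$
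We have $\gamma p/2\le1/B\le\gamma p$ and $J=\Omega(pK)$, so $G\ge1$ and $L\ge6$. Moreover,
$$GL=\Omega(\varphi(J,m)).\tag{5}$$
This is immediate if $G=m$. Otherwise $GL=\Omega(J)$, and $J\ge\varphi(J,m)$.

Let $\rho\ge0$ be the largest integer with $2^{d\rho}\le(2p/\varepsilon)^2$ and $d2^\rho\le K/4$. Put $R=2^{d\rho}$. Since $\varepsilon^{-2}\le K^d$,
$$R=\Theta(p^2/\varepsilon^2).\tag{6}$$

Write $[n]=\{1,\dots,n\}$. Let $y$ be an array of signs $y(j,b,g,l,z)$, indexed by $j\le\lfloor K/2\rfloor$, $b\in[B]$, $g\in[G]$, $l\in[L]$ and $z=(z_1,\dots,z_d)\in(\{0,1\}^\rho)^d$. By (4)–(6), the number of signs is
$$\nu=\lfloor K/2\rfloor\,BGLR=\Omega(KW/\varepsilon^2).$$

We define a distribution $P_y$ of transactions. First draw hidden variables $b,g,l,z$ and signs $\sigma_0,\dots,\sigma_d$, all uniformly and independently. They make each item *high* or *low*.

- A *selector* item $(b',g',x)$, with $b'\in[B]$, $g'\in[G]$ and $x\in\{\pm1\}^L$, is high when $b=b'$ and either $g\ne g'$ or $x_l=\sigma_0$.
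- An *index* item $(k,v)$, with $k\in[d]$ and $v\in\{0,1\}^\rho$, is high when $\sigma_k(-1)^{v\cdot z_k}=1$.
- A *payload* item $j\le\lfloor K/2\rfloor$ is high when $\sigma_0\cdots\sigma_d\,y(j,b,g,l,z)=1$.

Given the hidden variables, the values are independent. If an item is high with overall probability $\pi$, its value is uniform on $(1-\pi,1]$ when high and on $[0,1-\pi]$ when low. Every item is thus uniform on $[0,1]$. We have used at most $K/4+K/4+K/2$ items. Any remaining items are independent and uniform.

For a transaction $u$ drawn from $P_y$, write $s_y(X)=\mathrm E\prod_{j\in X}F(u_j)$. Let $U$ be the orthogonal Hadamard transform in the last index,
$$(Uy)(j,b,g,l,v)=R^{-1/2}\sum_z(-1)^{v\cdot z}\,y(j,b,g,l,z),$$
and take $\mathcal C$ from Lemma 9.

**Lemma 10.** There is a constant $c_0>0$ such that for distinct $y,y'\in\mathcal C$, some itemset has $|s_y(X)-s_{y'}(X)|\ge5c_0\varepsilon$.

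*Proof.* All selectors have $\pi=(1-\frac1{2G})/B\le\gamma p$. Let $h$ and $h'$ be the means of $F$ on their high and low intervals. Lemma 8 gives $h^{G-1}\ge1/e$. On the low interval $F\le h$, and on $[0,\gamma]$ we have $F\le h-\gamma$. Hence $h-h'\ge\gamma^2$.

For a block $b'$ and a sign matrix $x$ with rows $x_1,\dots,x_G\in\{\pm1\}^L$, let $S(x)=\{(b',g',x_{g'}):g'\in[G]\}$. Given the hidden variables, the mean of $\prod F(u_j)$ over $S(x)$ minus that over $S(-x)$ is
$$\mathbf 1[b=b']\;h^{G-1}(h-h')\,\sigma_0x_{gl}.$$
Indeed, outside block $b'$ all these selectors are low. Inside it they are all high, except that exactly one of the two selectors with $g'=g$ is low.

For an index or payload item, the conditional mean of $F$ is $a(1)+\Delta$ when high and $a(1)-\Delta$ when low. Here $\Delta=\int_{1/2}^1F-\int_0^{1/2}F\ge\gamma^2$.

Let $I$ consist of a payload item $j$ and index items $(1,v_1),\dots,(d,v_d)$. Define
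$$\Phi(y)=\sum_{Y\subseteq I}(-a(1))^{|I\setminus Y|}\big[s_y(S(x)\cup Y)-s_y(S(-x)\cup Y)\big].$$
The sum over $Y$ subtracts $a(1)$ from the conditional mean of each item of $I$. Each $\sigma_k$ then occurs twice in the product and cancels. Therefore
$$\Phi(y)=\frac{h^{G-1}(h-h')\Delta^{d+1}}{B\sqrt R}\cdot\frac1{GL}\sum_{g,l}x_{gl}\,(Uy)(j,b',g,l,v).$$
The first factor is $\Omega(\varepsilon)$, by (6).

By Lemma 9 we can choose $j,b',v$ so that the average of $|U(y-y')|$ over $g,l$ exceeds $1/50$. Let $x$ record the signs of these entries. Then $\Phi(y)-\Phi(y')=\Omega(\varepsilon)$. Since $\Phi$ combines $2^{d+2}$ supports with coefficients in $[-1,1]$, one of them differs by $\Omega(\varepsilon)$. ∎

### C. Bounding the size of a summary

**Proposition 11.** Under (3), every sketch with error $c\varepsilon$ needs $\Omega(KW/\varepsilon^2)$ bits on some dataset.

*Proof.* Draw $N$ transactions $(u_{ij})$ from $P_y$, and let $\delta=c_0\varepsilon/(4K)$. The Dvoretzky–Kiefer–Wolfowitz inequality [3] says that the empirical distribution function of a column is uniformly within $\delta$ of the true one, except with probability $2e^{-2N\delta^2}$.

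Suppose that this holds in all columns. For each $t$, the sets $\{i:F(u_{ij})>t\}$ and $\{i:F(r_{ij})>t\}$ are nested, and their sizes differ by at most $N\delta+1$. Integrating over $t$ gives
$$\big\langle|F(u_{ij})-F(r_{ij})|\big\rangle\le\delta+1/N.\tag{7}$$
So replacing values by ranks changes each support by at most $K(\delta+1/N)\le c_0\varepsilon/2$.

By Hoeffding's inequality, all $2^K$ averages $\langle\prod_{j\in X}F(u_{ij})\rangle$ are within $c_0\varepsilon/2$ of $s_y(X)$, except with probability $2^{K+1}e^{-Nc_0^2\varepsilon^2/2}$. By (3), the failure probabilities sum to less than 1. Hence there is a dataset $D_y$ whose supports are all within $c_0\varepsilon$ of $s_y$.

By Lemma 10, any two of the datasets $D_y$, $y\in\mathcal C$, differ by at least $3c_0\varepsilon$ on some itemset. No summary has error at most $c_0\varepsilon$ for two of them. We therefore need at least $2^{\nu/2}$ different summaries. ∎

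The miner of [1] scans a table, so we also want to bound the number of rows. This takes a further argument, since a real entry can hold arbitrarily many bits.

**Proposition 12.** Under (3), some dataset needs $\Omega(W/\varepsilon^2)$ rows in every binary table with error $c\varepsilon$. For tables with arbitrary entries in $[0,1]$, some dataset needs
$$\Omega\left(\frac{W(\varepsilon)}{\varepsilon^2\ln\big(2V(c\varepsilon)/W(\varepsilon)\big)}\right)$$
rows.

Finally, Proposition 6 cannot be improved by processing the sample differently.

**Proposition 13.** Let $F$, $\varepsilon$ and $K$ satisfy (3). Suppose that an estimator sees only $n$ uniformly sampled transactions and their binarisations. If it has error at most $c\varepsilon$ with probability at least $2/3$ on every dataset with sufficiently large $N$, then $n=\Omega(V/\varepsilon^2)$.

Both proofs are given in the Appendix.

## VI. Choosing the Threshold Distribution

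We now verify the table in Section I.

**Example 1 (copula support).** Taking $m=1$ gives $W\ge\frac12\ln(1+K/2)$. Together with (2), this shows that $W$ and $V$ are both $\Theta(\log K)$.

**Example 2 (trimmed support).** Let $F$ rise linearly from 0 at $\alpha$ to 1 at $1-\alpha$. This is $\mathit{cp}(X;D,\alpha)$ of [1], once $\alpha$ is replaced by $\lfloor\alpha N\rfloor/(N-1)$. The first condition of (3) holds with $\gamma=1/4$ for every $\alpha<1/2$, and
$$a(m)=\alpha+\frac{1-2\alpha}{m+1}.$$
If $a(m)\le2/(m+1)$, the terms defining $W$ and $V$ are at most $2\ln(1+K)$. Otherwise $a(m)\le2\alpha$, and they are at most $4\alpha^2K$ and $2\alpha K$. For $\varepsilon\le\alpha$, the choices $m=1$ and $m=K$ match these bounds. Thus
$$W=\Theta(\log K+\alpha^2K),\qquad V=\Theta(\log K+\alpha K).$$

**Example 3 (lowest of $k$ thresholds).** Fix $k\ge2$ and let $F(u)=1-(1-u)^k$. Then $a(m)=\Theta(m^{-1/k})$ for $m\ge1$, and smaller $m$ contribute only $O(\log K)$. Assume $\varepsilon\le a(K)$.

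With $m=xK^{k/(k+1)}$, the term defining $W$ has order
$$K^{(k-1)/(k+1)}\;x^{1-1/k}\ln(1+x^{-1-1/k}).$$
With $m=xK$, the term defining $V$ has order $K^{(k-1)/k}x^{1-1/k}\ln(1+1/x)$. Both functions of $x$ are bounded, and both are positive at $x=1$. Thus
$$W=\Theta\big(K^{(k-1)/(k+1)}\big),\qquad V=\Theta\big(K^{(k-1)/k}\big).$$

In these ranges the orders of $W$ and $V$ do not depend on $\varepsilon$. Rescaling $\varepsilon$ in Propositions 5, 6 and 11–13 gives the following.

**Corollary 14.** Fix $d$. There is $\varepsilon_0>0$ such that, for sufficiently large $K$, $K^{-d/2}\le\varepsilon\le\varepsilon_0$, and $N$ sufficiently large in terms of these, the optimal worst-case sizes for error $\varepsilon$ are as follows.

1. Copula support needs $\Theta(\log K/\varepsilon^2)$ table rows and $\Theta(K\log K/\varepsilon^2)$ sketch bits.
2. The support trimmed by $1/4$ needs $\Theta(K/\varepsilon^2)$ table rows and $\Theta(K^2/\varepsilon^2)$ sketch bits.
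3. For the lower of two copula thresholds and $\varepsilon\le\varepsilon_0K^{-1/2}$, a binary table needs $\Theta(K^{1/3}/\varepsilon^2)$ rows, while a binarised uniform sample needs $\Theta(K^{1/2}/\varepsilon^2)$.

In the first two cases a binarised uniform sample attains the bounds.

## VII. Related Work

Sampling for binary itemsets was analysed by Toivonen [4]. Chakaravarthy et al. [5] bounded the sample size by the length of the longest transaction. Riondato and Upfal [6] refined this using the VC-dimension and the d-index. A binarised row in our setting has about $a(1)K$ ones on average, so in the worst case these results give $O(K/\varepsilon^2)$ rows for every fixed non-degenerate $F$.

The closest work is by Liberty et al. [2]. For $k$-itemsets in binary data, they proved that the $O(kK\log(K/k)/\varepsilon^2)$ bits of a uniform sample are optimal up to an iterated logarithm, in a polynomial range of $\varepsilon$. They note that a result of Van Gucht et al. [7] removes this factor when $\varepsilon>K^{-1/2}$. Price [8] treated the problem of deciding which itemsets are frequent. Chierichetti et al. [9] gave a simpler proof of the lower bound for all itemsets at constant error. Alon and Klartag [10] obtained the order $K\log K/\varepsilon^2$ for sketching inner products of $K$ unit vectors, when the dimension is large and $\varepsilon$ is not too small. Our contribution is the dependence on $F$, which arises because every column must contain the same prescribed values.

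Several of our tools come from earlier work. The selectors adapt the amplification by shattered sets used in [2], which goes back to Bun et al. [11]. Dwork and Yekhanin [12] used Hadamard queries to recover data from noisy answers. We add the division into blocks, and the paired selectors that keep the margins uniform and cancel the other blocks.

In the upper bound, random binarisation was used for uncertain data by Calders et al. [13]. Sampling influential points more often is the principle behind sensitivity sampling [14], and the weighted union bound is familiar from PAC-Bayesian analysis [15]. To our knowledge, the weights of Algorithm 1, their analysis, and the characterisation by $W$ and $V$ are new.

## VIII. Concluding Remarks

Under (3), we determined the size of the best summary for rank-based threshold supports, up to constant factors in size and error. The result expresses a trade-off. A threshold distribution that lets long itemsets keep a large support also forces a large summary.

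Our lower bounds concern the size of a summary and the length of a scan. They do not bound the running time of arbitrary mining algorithms. Our upper bounds concern supports, and so they serve the search for frequent itemsets. The $z$-scores of [1] magnify errors in the support and should still be computed from the full data. We have not optimised the constants.

Two cases remain open. One is precision finer than any inverse polynomial in $K$. Our formula must eventually fail there, since $O(2^K\log(1/\varepsilon))$ bits suffice to list all answers. The other is the case where each item has its own threshold distribution.

## Appendix

### A. Proof of Proposition 7

The sample average of $T_X$, computed with the ranks in $D$, is a conditional expectation of the binarised estimate. As in Proposition 6, and using (2), it is within $\varepsilon$ of $\mathit{cp}(X;D)$ for all short $X$ with probability at least $3/4$. It remains to replace these ranks by the ranks $\hat r_{ij}$ in $S$.

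If a sampled entry is the $k$th largest of its column in $D$, attach to it an independent uniform number $v_{ij}\in[(k-1)/N,k/N]$. Use these numbers to break ties. Within a column they are independent and uniform on $[0,1]$. Let $\hat G_j$ be their empirical distribution function.

Okamoto's inequality [16] states that the mean $\hat p$ of $n$ independent Bernoulli$(p)$ variables satisfies $\Pr(|\sqrt{\hat p}-\sqrt p|\ge\varepsilon)\le2e^{-n\varepsilon^2}$. Apply it in every column at the points $p=(l\varepsilon)^2<1$, $l=1,2,\dots$. By monotonicity, $|\hat G_j(v)^{1/2}-v^{1/2}|\le2\varepsilon$ for all $j$ and $v$, except with probability $2(K/\varepsilon)e^{-n\varepsilon^2}<1/12$.

Now $1-r_{ij}$ is within $1/N$ of $v_{ij}$, and $1-\hat r_{ij}$ is within $1/n$ of $\hat G_j(v_{ij})$. Both bounds are at most $\varepsilon^2$. So $s_{ij}=\sqrt{1-r_{ij}}$ and $\hat s_{ij}=\sqrt{1-\hat r_{ij}}$ differ by at most $4\varepsilon$.

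Fix a short $X$, whose size is $M\le2/\varepsilon$, and restrict the vectors $s_i$ and $\hat s_i$ to $X$. Then $\|s_i-\hat s_i\|_2\le4\varepsilon\sqrt M\le4$. On $[0,1]^M$, the function $\Psi(s)=\prod_j(1-s_j^2)$ satisfies
$$\|\nabla\Psi(s)\|_2\le2\|s\|_2\,e^{1-\|s\|_2^2}=O\big(e^{-\|s\|_2^2/2}\big).$$
Every point $s$ between $s_i$ and $\hat s_i$ has $\|\hat s_i\|_2^2\le2\|s\|_2^2+32$. Hence
$$|\Psi(s_i)-\Psi(\hat s_i)|=O(\varepsilon\sqrt M)\prod_{j\in X}e^{-(1-\hat r_{ij})/4}.$$
By Hölder's inequality, the sample average of the product is at most $4/M+1/n\le5/M$. Changing the ranks therefore costs $O(\varepsilon)$ on short itemsets. Lemma 1 extends this to all itemsets. ∎

### B. Proof of Proposition 12

Take $c=c_0/11$ and $\eta=c\varepsilon$. Suppose that every $D_y$ has a table with $n$ rows and error $\eta$. The empty itemset shows that its total weight is within $\eta$ of 1. Normalising the weights leaves an error of at most $2\eta$.

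Assume first that the tables are binary. Round the weights down to multiples of $\eta/n$, which adds at most $\eta$ to the error. There are at most $2^{nK}(e(1+1/\eta))^n=2^{O(nK)}$ resulting tables, and each serves at most one $D_y$. Hence $nK=\Omega(\nu)$, which is the first claim.

Now allow arbitrary entries. By Lemma 1, the normalised supports are at most $a(|X|)+3\eta$. Apply Proposition 6 with $3\eta$ in place of $\varepsilon$. It gives a merged table, built from $n'=O(V(\eta)/\varepsilon^2)$ draws, whose error for $D_y$ is at most $11\eta=c_0\varepsilon$.

A merged table is determined by integers $t_1,\dots,t_n$ with sum $n'$, and by $K$ column sums in $\{0,\dots,t_i\}$ for each $i$. By the AM–GM inequality, the number of merged tables is at most
$$\binom{n+n'}{n}\Big(1+\frac{n'}n\Big)^{nK}\le\Big(e\Big(1+\frac{n'}n\Big)\Big)^{n(K+1)}.$$
This must be at least $2^{\nu/2}$, so $n\ln(e(1+n'/n))=\Omega(W/\varepsilon^2)$.

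Put $x=n\varepsilon^2/W$ and $\kappa=V(\eta)/W\ge1$. If $x\ge1$, we are done. Otherwise the last bound gives $O(x\ln2\kappa)+x\ln(1/x)=\Omega(1)$. One of the two terms is then $\Omega(1)$, and in either case $x=\Omega(1/\ln2\kappa)$. ∎

### C. Proof of Proposition 13

Apply Lemma 8 to an $m_0$ attaining $V$, so that $p\ge\varepsilon/2$ and $p\,\varphi(K,m)\ge V/2$. Repeat the construction of Section V with three changes. Create selectors only for block 1, which allows $J=\lfloor K/4\rfloor$. Use a single payload item. Fix its signs to 1 outside block 1.

By (5) and (6), the number of free signs is
$$\nu=GLR=\Omega(pV/\varepsilon^2),\qquad\nu\ge6.$$
Choose $\mathcal C$ for these signs. Lemma 10 holds with the same proof.

Pick $y$ uniformly from $\mathcal C$, draw a dataset from $P_y$, and let $N\to\infty$. With probability tending to 1, its supports are within $c_0\varepsilon$ of $s_y$, and the $n$ sampled indices are distinct. By (7), with $\delta\to0$, the binarisations can be coupled with ones that use $F(u_{ij})$ so that they agree with probability tending to 1. Thus, for large $N$, the estimator identifies $y$ with probability at least $0.6$ from $n$ independent draws of $P_y$.

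By Fano's inequality, these draws carry at least $0.3\nu-1=\Omega(\nu)$ bits of information about $y$. On the other hand, the hidden variables are independent of $y$. Given them, a draw from block 1 depends on one sign of $y$, and any other draw depends on none. The information is therefore at most the expected number of draws from block 1, which is $n/B\le np$. Hence $n=\Omega(\nu/p)=\Omega(V/\varepsilon^2)$. ∎
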